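\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\xs}{x^\star}
\newcommand{\zs}{z^\star}
\newcommand{\qs}{q^\star}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\sH}{\mathsf H}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{Derivative-Free Stochastic Optimization at Degenerate Solutions:\\ Asymptotic Normality without Constraint Qualifications\\ or Second-Order Conditions}
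\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equality-constrained stochastic optimization when the objective and the constraints can be evaluated but not differentiated. The known central limit theorems for this problem require independent constraint gradients and second-order sufficiency. We remove both requirements. For sufficiently smooth problems, we assume only growth of some finite order $\nu$ around the solution, which holds at every strict local solution of an analytic problem. We construct an online method whose iterates are asymptotically normal at the rate $\sqrt k$, even when no Lagrange multiplier exists and even when the empirical minimizer converges at a slower polynomial rate. The method learns a nonsingular system of higher-order optimality equations from the data and averages stochastic Newton steps for that system. It does not need to know $\nu$, and it eventually evaluates each sample at most $\nu$ times, in any dimension. For every even $\nu$ this count is exact: no method that evaluates each sample at most $\nu-1$ times is $\sqrt k$-consistent on all such problems. At regular solutions we recover the limiting covariance of derivative-free stochastic SQP with two evaluations per iteration in place of eight. For analytic problems, the result extends to non-isolated solutions.
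\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns the stochastic program
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ f(x)=\E[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=0,
\end{equation}
in which $c:\R^d\to\R^m$ is deterministic and no derivative can be computed. One may evaluate $c$, draw independent samples $\xi$, and evaluate $F(\cdot;\xi)$ at a few points for each sample. This situation is common in simulation-based optimization, where fixing $\xi$ means fixing a random seed. The aim is to estimate a solution $\xs$ and to attach confidence intervals to the estimate.

Stochastic sequential quadratic programming (SQP) was developed for \eqref{eq:prob} by \citet{BCRZ}, and \citet{BCOR} extended its global theory to rank-deficient Jacobians. When gradients are available, asymptotic normality is known for projection-based methods \citep{DR,DDJ} and for SQP methods \citep{NM,GNMN}. When they are not, one can use finite differences along random directions \citep{KW,Spall}. \citet{CLLZ} developed inference for such methods in the unconstrained case.

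For constrained problems, \citet{Na} introduced the derivative-free method DF-SSQP, which makes eight evaluations per iteration. With the best stepsize, Theorem~4.8 of that paper states that $\sqrt k\,(x_k-\xs,\lambda_k-\lambda^\star)\dto\cN(0,\Sigma_{\rm DF})$, where
\begin{equation}\label{eq:Na}
\Sigma_{\rm DF}=(\nabla^2\cL^\star)^{-1}\operatorname{diag}\Big(\E\big[\Delta^{-1}\Delta^T\Cov(\nabla F(\xs;\xi))\Delta\Delta^{-T}\big],\,0\Big)(\nabla^2\cL^\star)^{-1}.
\end{equation}
Here $\nabla^2\cL^\star$ is the primal-dual Hessian of $\cL=f+\lambda^Tc$ at the solution, $\Delta$ is the random direction, and $\Delta^{-1}$ is its entrywise reciprocal. \citet{YN} recently obtained the same covariance for averaged iterates with sketched linear solves, together with a functional limit theorem.

Both results assume the linear independence constraint qualification (LICQ) and the second-order sufficient condition (SOSC), which make $\nabla^2\cL^\star$ invertible. Without invertibility, the usual estimators lose both the rate and the Gaussian limit. For $F(x;\xi)=x^4/4-\xi x$ with $\xi\sim\cN(0,1)$, the empirical minimizer is the cube root of a sample mean, and its error has order $k^{-1/6}$. Nonstandard limits also arise for likelihood methods with singular information \citep{RCBR} and for constant-stepsize stochastic gradient descent at flat minima \citep{ZMM}. The Gaussian limit of \citet{DK} allows a manifold of minimizers, but requires curvature transverse to it.

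We show that a suitable derivative-free method needs neither condition. In their place we assume that, near $\xs$,
\begin{equation}\label{eq:growth}
\|c(x)\|+\big(f(x)-f(\xs)\big)_+\ \ge\ \kappa\|x-\xs\|^\nu
\end{equation}
for some $\kappa>0$ and some integer $\nu\ge2$, both unknown. SOSC implies \eqref{eq:growth} with $\nu=2$. For analytic $f$ and $c$, every strict local solution satisfies \eqref{eq:growth} with some $\nu$. Our results are as follows.
\begin{enumerate}
\item[(a)] Under \eqref{eq:growth} and smoothness of a corresponding order, the iterates of our method are asymptotically normal at the rate $\sqrt k$, and their covariance can be estimated online (Theorem~\ref{thm:main}). Eventually each sample is evaluated at most $\nu$ times, whatever $d$ and $m$ are.
\item[(b)] Under LICQ and SOSC, the limiting covariance is \eqref{eq:Na}, and an iteration makes two evaluations (Corollary~\ref{cor:regular}). The gradient noise needs only two moments.
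\item[(c)] For analytic problems the solution need not be isolated. The same conclusion holds for the solution nearest to a generic reference point (Theorem~\ref{thm:analytic}).
\item[(d)] For even $\nu$, no method that makes at most $\nu-1$ evaluations per sample is $\sqrt k$-consistent on all problems satisfying our assumptions (Theorem~\ref{thm:lower}). The familiar gap between one and two evaluations \citep{PT,DJWW} is therefore the first in an infinite sequence of such gaps.
\end{enumerate}
Like \eqref{eq:Na}, our limits hold for each fixed problem. At a degenerate solution they cannot in general be uniform over neighboring problems (Remark~\ref{rem:pointwise}).

The mechanism is visible for $f(x)=x^4$, whose minimizer is a triple root of $f'$ but a simple root of $f'''$. Four evaluations of one sample estimate $f'''$ with bounded variance. In general, we must show that suitable equations exist, bound the order of the derivatives in them, and identify them from noisy data.

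Several ingredients are borrowed. Making a singular root regular by adjoining derivatives is known as deflation in numerical algebraic geometry \citep{OWM,LVZ,HW}. Our determinantal operators are those of \citet{HMS}, and they go back to the Jacobian extensions of \citet{Boardman}. The closest statistical precedents are \citet{LL} and \citet{Sentana}, who restore standard asymptotics for moment estimators by imposing a known rank deficiency of the Jacobian. Averaging one-step corrections follows \citet{vdLL}, and our control variate is of the kind used by \citet{HMR}. What is new here is the limit theorem for degeneracy of unknown form and arbitrary order, including the absence of multipliers, together with the exact evaluation count.

\subsection{Notation}

Norms are Euclidean or spectral, $a_+=\max\{a,0\}$, $e_i$ is the $i$th unit vector, and $x^{(i)}$ is the $i$th entry of $x$. For a multi-index $\alpha$, we write $T_\alpha g(x)=\partial^\alpha g(x)/\alpha!$. The class $C^{r,1}$ consists of $C^r$ functions whose derivatives of order $r$ are Lipschitz. The letter $C$ stands for constants that do not depend on the iteration counters.

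\subsection{Structure of the paper}

Section~\ref{sec:2} describes the method, and Section~\ref{sec:3} shows that it identifies the right equations. Section~\ref{sec:4} contains the limit theorems, Section~\ref{sec:5} the lower bound, and Section~\ref{sec:6} concluding remarks. The proofs are collected in the appendices.

\section{A Deflated Derivative-Free Stochastic Newton Method}\label{sec:2}

The method runs in rounds $t=2,3,\dots$ with parameters
\[
n_t=2^t,\qquad M_t=\lceil n_t/t^2\rceil,\qquad h_t=n_t^{-1/5},\qquad b_t=h_t^3,\qquad \tau_t=t^{-1/2}.
\]
The user may cap the number of evaluations per sample by $\bar q\in\{2,3,\dots,\infty\}$.

\subsection{Derivative estimates along a random line}

The direction $\Delta\in\R^d$ is independent of $\xi$ and has independent entries. Each entry is symmetric, has modulus bounded above and away from zero, and has at least $\bar q$ support points. Rademacher entries serve for $\bar q=2$, and the uniform law on $[-2,-1]\cup[1,2]$ serves for $\bar q=\infty$.

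Put $p_{i,0}(s)=1$ and $p_{i,1}(s)=1/s$. For $2\le a<\bar q$, let $p_{i,a}$ be the orthogonal polynomial of degree $a$ for the law of $\Delta^{(i)}$, scaled so that $\E[p_{i,a}(\Delta^{(i)})(\Delta^{(i)})^a]=1$. The bounded weights $w_\alpha(\Delta)=\prod_ip_{i,\alpha_i}(\Delta^{(i)})$ satisfy
\begin{equation}\label{eq:dual}
\E[w_\alpha(\Delta)\Delta^\beta]=\mathbf 1\{\alpha=\beta\}\qquad\text{whenever }|\alpha|=|\beta|<\bar q .
\end{equation}
Indeed, if $\beta\ne\alpha$, then $\beta_i<\alpha_i$ for some $i$, and the $i$th factor has mean zero.

\medskip\noindent$\bullet$ \textbf{Single-sample estimate.}
Fix an integer $q$ with $2\le q\le\bar q$. From $q$ values of one sample, form
\[
D_j(y)=\frac1{j!\,b_t^j}\sum_{l=0}^j(-1)^{j-l}\binom jlF(y+lb_t\Delta;\xi),\qquad 1\le j\le q-1.
\]
Let $\theta(y)=(T_\alpha f(y))_{1\le|\alpha|\le q-1}$. Given a guess $\theta$ of this vector, we estimate $\theta(y)-\theta$ by
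\begin{equation}\label{eq:psi}
\psi_\alpha(y,\theta;\xi,\Delta)=w_\alpha(\Delta)\Big\{D_{|\alpha|}(y)-\sum_{|\beta|=|\alpha|}\theta_\beta\Delta^\beta\Big\},\qquad 1\le|\alpha|\le q-1 .
\end{equation}

\noindent$\bullet$ \textbf{Models of order $q$ at $y$.}
At each $y'\in\{y,y+h_te_1,\dots,y+h_te_d\}$, let $\hat\theta(y')$ be the mean of $\psi(y',0;\xi,\Delta)$ over $M_t$ fresh pairs $(\xi,\Delta)$. The objective model $\hat f$ is the polynomial of degree $q$ with $\hat f(y)=0$ and
\[
T_\alpha\hat f(y)=\hat\theta_\alpha(y)\quad(1\le|\alpha|<q),\qquad
T_\alpha\hat f(y)=\frac{\hat\theta_{\alpha-e_i}(y+h_te_i)-\hat\theta_{\alpha-e_i}(y)}{\alpha_ih_t}\quad(|\alpha|=q),
\]
where $i$ is the first index with $\alpha_i\ge1$. The constraint model $\hat c$ is the polynomial of degree $2q-1$ whose derivatives at $y$ are the corresponding forward difference quotients of $c$ with spacing $b_t$.

\subsection{Deflation}

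Algorithm~\ref{alg:deflate} keeps a list $\cG$ of functions that should vanish at the solution. It also keeps a list $P$ of pivot functions taken from $\cG$, and an equally long list $I$ of pivot coordinates. For $i\notin I$, define
\[
X_ig=\det\partial_{(I,i)}(P,g),
\]
the Jacobian determinant of $(P,g)$ with respect to the coordinates $(I,i)$. Thus $X_i$ is a vector field that annihilates every pivot function, and $X_i=\partial_i$ when $P$ is empty. Members of $\cG$ are stored as formal polynomials in the derivatives of $f$ and $c$. All lists are scanned in a fixed order.

\begin{algorithm}[ht]
\caption{$\textsc{Deflate}(f,c,y,q,\tau)$}\label{alg:deflate}
\begin{algorithmic}[1]
\State Set $\cG=(c^{(1)},\dots,c^{(m)})$, let $P$ and $I$ be empty, and start in phase 1.
\Loop
\State \textbf{Pivot:} while $|X_ig(y)|>\tau$ for some $g\in\cG$, $i\notin I$, append the first such $g$ to $P$ and $i$ to $I$.
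\State If $|I|=d$, return $P$.
\State If $|X_if(y)|\le\tau$ for all $i\notin I$, move to phase 2 permanently.
\State If the current phase has already made $q-1$ enlargements, return failure.
\State \textbf{Enlarge:} append all $X_ig$ ($g\in\cG$, $i\notin I$) to $\cG$. In phase 2, also append all $X_if$ ($i\notin I$).
\EndLoop
\end{algorithmic}
\end{algorithm}

After a successful call, let $B\subseteq\{1,\dots,m\}$ and $I_0$ be the constraints and coordinates pivoted before the first enlargement. We add $m$ equations for a dual variable and obtain the square system
\begin{equation}\label{eq:H}
H(x,\lambda)=\Big(P(x),\ \ \big(\partial_if(x)+\textstyle\sum_{l\in B}\lambda^{(l)}\partial_ic^{(l)}(x)\big)_{i\in I_0},\ \ (\lambda^{(l)})_{l\notin B}\Big).
\end{equation}
An enlargement raises derivative orders by at most one, and $f$ enters $\cG$ only in phase 2. Hence
\[
H(x,\lambda)=\sH\big(\lambda,\theta(x),\vartheta(x)\big),
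\]
where $\vartheta(x)$ collects the Taylor coefficients of $c$ that occur, all of order at most $2q-2$. The polynomial map $\sH$ depends only on the outcomes of the tests.

\begin{example}
Let $f(u,v)=v+u^4$ and $c(u,v)=v^2$. The solution is the origin, where no multiplier exists. Take $y=0$ and $\tau=0$. One enlargement in phase 1 produces the pivot $\partial_vc=2v$, after which the only field is $2\partial_u$. Phase 2 then produces $8u^3$, $48u^2$ and the pivot $192u$. The call succeeds with $q=4$, and the equations $P=0$ are $\partial_vc=0$ and $8\partial_u^3f=0$.
\end{example}

\subsection{Algorithm design}

Round $t$ works at an anchor $y_t$. It builds models of increasing order until \textsc{Deflate} succeeds on them. Let $\hat\lambda_t$ solve the last $m$ equations of \eqref{eq:H} for the models at $x=y_t$, and put $\hat z_t=(y_t,\hat\lambda_t)$. Let $\hat H_t=\sH(\hat\lambda_t,\hat\theta_t,\hat\vartheta_t)$ and $\hat W_t$ be the value and the $(x,\lambda)$-Jacobian of the model system at $\hat z_t$. Put $\hat L_t=\partial_\theta\sH(\hat\lambda_t,\hat\theta_t,\hat\vartheta_t)$.

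The matrix $\hat W_t$ is block triangular, and the pivot tests make its diagonal blocks invertible. Each iteration of the round draws a fresh pair $(\xi_k,\Delta_k)$ and computes the Newton point
\begin{equation}\label{eq:Z}
Z_k=\hat z_t-\hat W_t^{-1}\big\{\hat H_t+\hat L_t\,\psi(y_t,\hat\theta_t;\xi_k,\Delta_k)\big\}.
\end{equation}
The iterate $z_k=(x_k,\lambda_k)$ is the running mean of these points. A crude pilot estimate $\tilde x_t$ keeps the anchor near the intended solution. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[ht]
\caption{Deflated derivative-free stochastic Newton method}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} cap $\bar q$ and pilot points $\tilde x_2,\tilde x_3,\dots$. Set $y_2'=\tilde x_2$, $k=0$, $z_0=0$.
\For{$t=2,3,\dots$}
\State Set $y_t=y_t'$ if $\|y_t'-\tilde x_t\|\le1/t$, and $y_t=\tilde x_t$ otherwise.
\For{$q=2,\dots,\min\{t,\bar q\}$, stopping at the first success,}
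\State Build models of order $q$ at $y_t$ and call $\textsc{Deflate}(\hat f,\hat c,y_t,q,\tau_t)$.
\EndFor
\For{$n_t$ iterations}
\State Increase $k$ by one and draw $(\xi_k,\Delta_k)$.
\State Compute $Z_k$ by \eqref{eq:Z}, or set $Z_k=(y_t,0)$ if every call failed.
\State Set $z_k=z_{k-1}+(Z_k-z_{k-1})/k$.
\EndFor
\State Let $y_{t+1}'$ be the primal part of the mean of the $Z_k$ from this round.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:3}

We first list the hypotheses and then show that the method settles on one nonsingular system. The proofs for this section are in Appendix~\ref{app:B}.

\begin{assumption}\label{ass:growth}
The point $\xs$ is feasible, and \eqref{eq:growth} holds near $\xs$ for an integer $\nu$ with $2\le\nu\le\bar q$.
\end{assumption}

Under SOSC, the function $f+c^T\lambda^\star+\rho\|c\|^2$ has zero gradient and positive definite Hessian at $\xs$ for large $\rho$. This gives \eqref{eq:growth} with $\nu=2$. If $f$ and $c$ are analytic and $\xs$ is any strict local solution, then the left side of \eqref{eq:growth} has an isolated zero at $\xs$. The \L ojasiewicz inequality (Lemma~\ref{lem:Loj}) then gives \eqref{eq:growth} for some $\nu$.

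\begin{assumption}\label{ass:smooth}
Let $\mu=\nu$ if a Lagrange multiplier exists at $\xs$, and $\mu=2\nu-1$ otherwise. On a fixed neighborhood of $\xs$:
\begin{enumerate}
\item[(a)] $f\in C^{\nu,1}$ and $c\in C^{\mu,1}$.
\item[(b)] $F(\cdot;\xi)\in C^{\nu-1}$ almost surely. For $1\le|\alpha|\le\nu-1$, the variable $\partial^\alpha F(x;\xi)$ is square integrable, has mean $\partial^\alpha f(x)$, and is continuous in $L^2$ at $x=\xs$.
\end{enumerate}
\end{assumption}

For $\nu=2$ and under LICQ, this follows from the smoothness and noise conditions of \citet[Theorem~4.8]{Na}. Those conditions include third moments of $\nabla F$ and second moments of $\nabla^2F$, neither of which is needed here.

\begin{assumption}\label{ass:pilot}
The pilot sequence is independent of the draws made by Algorithm~\ref{alg:main}. It uses $o(n_t)$ samples and evaluations up to round $t$, and $\|\tilde x_t-\xs\|=o(1/t)$ almost surely.
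\end{assumption}

The pilot therefore needs only the accuracy $o(1/\log k)$. This hypothesis takes the place of the assumption $x_k\to\xs$ in \citet{Na}. Any method with a polynomial almost sure rate can serve as the pilot. The next result shows that a pilot exists as soon as the solution is identified within a known cube.

\begin{proposition}\label{prop:pilot}
Let Assumptions~\ref{ass:growth} and~\ref{ass:smooth} hold. Suppose that $\xs$ is interior to a known closed cube $\cX$ and is the only minimizer of $f$ on $\cX\cap\{c=0\}$. Suppose also that $f$ and $c$ are continuous on $\cX$ and that, for a fixed $x_0\in\cX$,
\begin{equation}\label{eq:var}
\sup_{x\in\cX}\operatorname{Var}\big(F(x;\xi)-F(x_0;\xi)\big)<\infty.
\end{equation}
Then a grid search with two evaluations per sample, which uses neither $\kappa$ nor $\nu$, satisfies Assumption~\ref{ass:pilot}.
\end{proposition}

Outside the construction of pilots, we condition on the pilot sequence and treat it as deterministic. Conditional convergence in probability implies unconditional convergence, by dominated convergence.

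\subsection{Guarantees for deflation}

Let $f^\circ$ and $c^\circ$ be the Taylor polynomials of $f$ and $c$ at $\xs$, of degrees $\nu$ and $\mu$. We call $\textsc{Deflate}(f^\circ,c^\circ,\xs,q,0)$ the \emph{exact call of order $q$}. The following lemma explains why the evaluation count does not depend on the dimension.

\begin{lemma}\label{lem:deflate}
Under Assumptions~\ref{ass:growth} and~\ref{ass:smooth}(a), the following hold.
\begin{enumerate}
\item[(a)] There is a smallest $\qs\in\{2,\dots,\nu\}$ for which the exact call succeeds. For $q\le\qs$, the tests involve derivatives of $f$ of order at most $q$, and derivatives of $c$ of order at most $\min\{2q-1,\mu\}$.
\item[(b)] Let $\sH$ come from the exact call of order $\qs$, and form $H$ with the true $f$ and $c$. There is a unique $\lambda^\star$ such that $\zs=(\xs,\lambda^\star)$ solves $H(\zs)=0$. Moreover, $H\in C^{1,1}$ near $\zs$, and $W^\star=\nabla H(\zs)$ is nonsingular.
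\item[(c)] If Lagrange multipliers exist at $\xs$, then $\lambda^\star$ is one of them.
\end{enumerate}
\end{lemma}

From now on, $\sH$ and $H$ are as in (b). We put $L^\star=\partial_\theta\sH(\lambda^\star,\theta(\xs),\vartheta(\xs))$ and
\[
\psi^\star_\alpha(\xi,\Delta)=w_\alpha(\Delta)\sum_{|\beta|=|\alpha|}\big\{T_\beta F(\xs;\xi)-T_\beta f(\xs)\big\}\Delta^\beta,\qquad1\le|\alpha|\le\qs-1 .
\]

\subsection{Guarantees for derivative approximations}

Let $\cF_t$ be the $\sigma$-algebra generated by everything drawn before the first iteration of round $t$, including the models of that round.

\begin{lemma}\label{lem:models}
Under Assumptions~\ref{ass:growth}--\ref{ass:pilot}, the following hold.
\begin{enumerate}
\item[(a)] Let $q\le\qs$. Uniformly for $y$ near $\xs$, bounded $\theta$ and large $t$, the vector $\psi(y,\theta;\xi,\Delta)$ has mean $\theta(y)-\theta+O(b_t)$ and bounded second moment. For $q=\qs$, it tends to $\psi^\star(\xi,\Delta)$ in $L^2$ as $(y,\theta,t)\to(\xs,\theta(\xs),\infty)$.
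\item[(b)] There are events $A_t\in\cF_t$ with $\sum_t\Prob(A_t^c)<\infty$ and a deterministic $t_0$ with the following property. For $t\ge t_0$, on $A_t$, round $t$ selects the order $\qs$ and the map $\sH$. Its model coefficients at $y_t$ have errors
\[
\begin{array}{ll}
O(h_t^2)&\text{for $f$ at orders $1,\dots,\qs-1$},\\
O(h_t)&\text{for $f$ at order $\qs$},\\
O(h_t^3)&\text{for $c$ at orders up to $\min\{2\qs-1,\mu\}$},
\end{array}
\]
with deterministic constants.
\end{enumerate}
\end{lemma}

\subsection{Almost sure convergence}

On $A_t$, define the bias $r_t=\E[Z_k\mid\cF_t]-\zs$, where $k$ is any iteration of round $t$.

\begin{theorem}\label{thm:anchor}
Under Assumptions~\ref{ass:growth}--\ref{ass:pilot}, almost surely $y_t=y_t'$ for all large $t$, and
\[
\|y_t-\xs\|=O(n_t^{-2/5}),\qquad\|r_t\|=O(n_t^{-3/5}).
\]
\end{theorem}

The pilot thus stops intervening after finitely many rounds, and the bias is negligible on the scale $k^{-1/2}$.

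\section{Local Asymptotic Normality}\label{sec:4}

We can now state the main result. The proofs for this section are in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:growth}--\ref{ass:pilot} hold. Put $\zeta_j=-(W^\star)^{-1}L^\star\psi^\star(\xi_j,\Delta_j)$ and $\Sigma^\star=\Cov(\zeta_1)$. Then:
\begin{enumerate}
\item[(a)] The iterates of Algorithm~\ref{alg:main} satisfy
\[
\sqrt k\,(x_k-\xs,\lambda_k-\lambda^\star)=\frac1{\sqrt k}\sum_{j=1}^k\zeta_j+o_p(1)\dto\cN(0,\Sigma^\star).
\]
\item[(b)] The matrix $\Sigma_k=k^{-1}\sum_{j\le k}(Z_j-z_k)(Z_j-z_k)^T$ tends to $\Sigma^\star$ in probability.
\item[(c)] Computing $z_k$ takes $k+o(k)$ samples in total. Apart from the pilot, almost surely all but finitely many samples are evaluated at most $\qs\le\nu$ times, and $c$ is evaluated $O(\log k)$ times.
\end{enumerate}
\end{theorem}

For any $a$ with $a^T\Sigma^\star a>0$, it follows that $\sqrt k\,a^T(z_k-\zs)/(a^T\Sigma_ka)^{1/2}\dto\cN(0,1)$. Ordinary normal confidence intervals are therefore asymptotically exact, and the user need not know whether the solution is degenerate.

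At a regular solution, the method reduces to Newton's method for the reduced Karush--Kuhn--Tucker (KKT) equations, and it matches DF-SSQP.

\begin{corollary}\label{cor:regular}
Suppose that LICQ and SOSC hold at $\xs$, and that Assumptions~\ref{ass:smooth} and~\ref{ass:pilot} hold with $\nu=2$. Then $\qs=2$ and $\Sigma^\star=\Sigma_{\rm DF}$. The total number of objective and constraint evaluations is $2k+o(k)$ almost surely.
\end{corollary}

Assumption~\ref{ass:growth} forces $\xs$ to be a strict local solution. For analytic problems we can drop this too. Fix a reference point $x_{\rm ref}$ and let $\varphi(x)=\|x-x_{\rm ref}\|^2$. We make two changes to \textsc{Deflate}.
\begin{itemize}
\item Once phase 2 has begun, move permanently to phase 3 if $|X_i\varphi(y)|\le\tau$ for all $i\notin I$. An enlargement in phase 3 appends the functions $X_i\varphi$ in addition to those of phase 2.
\item Allow $q-1$ enlargements in total, rather than per phase.
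\end{itemize}
The derivatives of $\varphi$ are known exactly and are included in $\vartheta$.

\begin{theorem}\label{thm:analytic}
Let $f$ and $c$ be real analytic on a neighborhood of a known closed cube $\cX$. Suppose that the set $\mathcal S$ of minimizers of $f$ on $\cX\cap\{c=0\}$ is nonempty and interior to $\cX$. Let $x_{\rm ref}$ have a unique nearest point $\xs$ in $\mathcal S$, as is the case for almost every $x_{\rm ref}$. Assume \eqref{eq:var}, let Assumption~\ref{ass:smooth}(b) hold for every $\nu$, and take $\bar q=\infty$. Then, with a grid-search pilot, the modified method satisfies the conclusions of Theorem~\ref{thm:main}, with the bound $\qs\le\nu$ replaced by $\qs<\infty$.
\end{theorem}

The set $\mathcal S$ may have positive dimension and may be singular at $\xs$.

\begin{remark}\label{rem:pointwise}
These limits are pointwise in the problem, and in general they must be. For $F(x;\xi)=x^4/4-\xi x$ with $\xi\sim\cN(v,1)$, the solution is $v^{1/3}$. The values $v=0$ and $v=k^{-1/2}$ cannot be reliably distinguished from $k$ samples, yet their solutions are $k^{-1/6}$ apart. As with other procedures that select a model, the intervals can undercover when a problem is too close to a degenerate one for the sample size at hand.
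\end{remark}

\section{Optimality of the Evaluation Count}\label{sec:5}

We now show that the evaluations in Theorem~\ref{thm:main} are needed even for a pointwise guarantee. A \emph{$q$-evaluation method} computes, for each $k$, an estimate $\hat x_k$ from $k$ samples, each evaluated at most $q$ times. It may randomize, choose points adaptively, and return to earlier samples. It may also know $c$, $\nu$ and the law of $\xi$.

Fix $d>m$ and an even $\nu\ge2$. Let $\cU$ be the set of $u\in C^\infty(\R)$ with $u(s)=s$ for $|s|\ge1$ and $\min u'>1/2$. We give $\cU$ the topology of uniform convergence of each derivative. Let $a(u)\in(-1,1)$ be the zero of $u$. Let $c(x)$ consist of the last $m$ coordinates of $x$, and put
\begin{equation}\label{eq:hard}
F_u(x;\xi)=u(x^{(1)})^\nu+\sum_{i=2}^d(x^{(i)})^2+\sum_{j=1}^{\nu}\xi^{(j)}(x^{(1)})^{j-1},\qquad\xi\sim\cN(0,I_\nu).
\end{equation}
The solution is $\xs(u)=a(u)e_1$. Each of these problems satisfies \eqref{eq:growth}, Assumption~\ref{ass:smooth}, and the hypotheses of Proposition~\ref{prop:pilot} with $\cX=[-2,2]^d$.

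\begin{theorem}\label{thm:lower}
For every $(\nu-1)$-evaluation method, there is a dense set of $u\in\cU$ for which $\sqrt k\,(\hat x_k-\xs(u))$ is not bounded in probability.
\end{theorem}

The proof is in Appendix~\ref{app:D}. With $\bar q=\nu$ and the pilot of Proposition~\ref{prop:pilot}, Algorithm~\ref{alg:main} is a $\nu$-evaluation method. Hence, for even $\nu$, \emph{exactly $\nu$ evaluations per sample are necessary and sufficient for $\sqrt k$-normality over problems of growth order $\nu$.} In particular, no method with the four objective evaluations per sample of DF-SSQP covers $\nu=6$.

\section{Conclusion}\label{sec:6}

Asymptotic normality at the rate $\sqrt k$ is attainable in derivative-free constrained optimization without LICQ or SOSC. Degeneracy increases the number of evaluations needed per sample, and the worst-case number is set by the growth order rather than by the dimension.

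Our guarantees are asymptotic, and several practical questions remain. The models have $O(d^{2q-1})$ coefficients per function, so the arithmetic cost does depend on $d$. High-order differences require accurate evaluations, and the grid pilot is meant only to establish existence. Finally, deflation usually finds more valid equations than it uses. Combining them may reduce $\Sigma^\star$, which we do not claim to be optimal.

\appendix
\numberwithin{equation}{section}

\section{Preliminary Lemmas}

\begin{lemma}[{\L ojasiewicz inequality; \citealp[Theorem~6.4]{BM}}]\label{lem:Loj}
Let $g_1$ and $g_2$ be continuous functions with subanalytic graphs on a compact set, and suppose that $g_1^{-1}(0)\subseteq g_2^{-1}(0)$. Then $|g_2|\le C|g_1|^\rho$ for some $C,\rho>0$.
\end{lemma}

We apply this on closed cubes to functions built from analytic ones by sums, norms and positive parts. Such functions are subanalytic.

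For the next lemma, run \textsc{Deflate}, with or without phase 3, on $C^\infty$ data at a feasible point $\xs$. Take $\tau=0$ and impose no limit on enlargements. \emph{Stage $s$} is the state after $s$ enlargements and the pivoting that follows them. We denote its lists and fields by $\cG_s$, $P_s$, $I_s$ and $X_{s,i}$.

\begin{lemma}\label{lem:curve}
Every member of every $\cG_s$ vanishes at $\xs$. Suppose that stage $s$ is reached with $|I_s|<d$. Let $X$ be one of its fields, and let $\gamma$ be the integral curve of $X$ with $\gamma(0)=\xs$. Then:
\begin{enumerate}
\item[(a)] $\gamma'(0)\ne0$ and $c(\gamma(v))=O(|v|^{s+2})$.
\item[(b)] Let $g$ be smooth. If the enlargement that follows some stage $r\le s$ appends $X_{r,i}g$ for all $i\notin I_r$, then $g(\gamma(v))-g(\xs)=O(|v|^{s-r+2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The members of $\cG_0$ vanish at $\xs$ by feasibility. Any other function is appended only after a test has found it to be zero at $\xs$.

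Let $\pi_j=\det\partial_{I_j}P_j$, with $\pi_j=1$ if $P_j$ is empty. The last accepted pivot test gives $\pi_j(\xs)\ne0$. For $i,l\notin I_j$, the $l$th component of $X_{j,i}$ is $\pi_j\mathbf 1\{i=l\}$. Hence the fields $X_{j,i}$ form a basis of $\ker\nabla P_j$ at every point near $\xs$. In particular, $\gamma'(0)\ne0$.

For $j\le s$, the field $X$ annihilates $P_j$, because $P_j$ is an initial segment of $P_s$. Therefore
\begin{equation}\label{eq:span}
X=\sum_{i\notin I_j}\frac{X^{(i)}}{\pi_j}\,X_{j,i}\qquad\text{near }\xs,
\end{equation}
and the coefficients are smooth.

Let $J_j$ be the ideal generated by $\cG_j$ in the ring of smooth germs at $\xs$. The list $\cG_{j+1}$ contains $\cG_j$ and its images under every $X_{j,i}$. So \eqref{eq:span} and the product rule give $XJ_j\subseteq J_{j+1}$ for $j\le s$. It follows that $X^jc^{(l)}\in J_j$ for $0\le j\le s+1$.

In case (b), \eqref{eq:span} gives $Xg\in J_{r+1}$, and then $X^jg\in J_{r+j}$ for $1\le j\le s-r+1$. All these germs vanish at $\xs$. Their values there are the derivatives of $c^{(l)}\circ\gamma$ and $g\circ\gamma$ at $0$, so Taylor's theorem gives both bounds.
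\end{proof}

\section{Proofs of Section~\ref{sec:3}}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:pilot}}\label{app:pilot}

Let $\eta_t=n_t^{-1/(8d+8)}$, and cover $\cX$ by a grid of mesh at most $\eta_t^2$ with $O(\eta_t^{-2d})$ points. At each grid point $x$, estimate $f(x)-f(x_0)$ by averaging $F(x;\xi)-F(x_0;\xi)$ over $\lceil n_t^{1/2}\rceil$ fresh samples. Call $x$ admissible if $\|c(x)\|\le\eta_t$. Let $\tilde x_t$ be an admissible point with the smallest estimate, or any grid point if none is admissible. The cost through round $t$ is $O(n_t^{3/4})$.

By Chebyshev's inequality, some estimate errs by more than $\eta_t$ with probability at most $C\eta_t^{-2d-2}n_t^{-1/2}=Cn_t^{-1/4}$. By the Borel--Cantelli lemma, this happens only finitely often.

The grid point nearest to $\xs$ has $\|c\|+|f-f(\xs)|=O(\eta_t^2)$, so it is eventually admissible. Comparing $\tilde x_t$ with this point gives, for large $t$,
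\[
\|c(\tilde x_t)\|+(f(\tilde x_t)-f(\xs))_+\le4\eta_t .
\]
Compactness and uniqueness of the minimizer imply $\tilde x_t\to\xs$. Then \eqref{eq:growth} gives $\|\tilde x_t-\xs\|=O(\eta_t^{1/\nu})=o(1/t)$. \qed

\subsection{Proof of Lemma~\ref{lem:deflate}}

The Taylor remainders are $O(\|x-\xs\|^{\nu+1})$, so $(f^\circ,c^\circ)$ satisfies \eqref{eq:growth} near $\xs$ with constant $\kappa/2$. Run the exact call without a limit on enlargements. Consider a stage $s$ with $|I_s|<d$.

Suppose first that the next enlargement is in phase 1. Then some field $X$ of stage $s$ has $Xf^\circ(\xs)\ne0$. On one side of its integral curve we have $f^\circ<f^\circ(\xs)$. On that side, \eqref{eq:growth} and Lemma~\ref{lem:curve}(a) give $|v|^\nu=O(|v|^{s+2})$, so $s\le\nu-2$. Phase 1 therefore makes $s_0\le\nu-1$ enlargements.

Suppose next that the enlargement is in phase 2. Apply Lemma~\ref{lem:curve} with $g=f^\circ$ and $r=s_0$. Along the curve, the left side of \eqref{eq:growth} is $O(|v|^{s-s_0+2})$, so $s-s_0\le\nu-2$. Phase 2 thus makes at most $\nu-1$ enlargements as well. Hence the exact call of order $\nu$ succeeds, and $\qs\le\nu$.

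At stage 0, all $X_{0,i}c^{(l)}$ vanish at $\xs$, so $\ker\nabla P_0(\xs)=\ker\nabla c(\xs)$. If a multiplier exists, then $\nabla f(\xs)$ is orthogonal to this kernel, and $s_0=0$.

By induction, the members of $\cG_s$ involve derivatives of $c$ of order at most $s$, and derivatives of $f$ of orders $1,\dots,(s-s_0)_+$. The tests at stage $s$ involve one more order. A call of order $q$ reaches only stages with $(s-s_0)_+\le q-1$ and $s\le2q-2$. If a multiplier exists, it reaches only stages with $s\le q-1$. This proves (a).

The same count shows that $H$ involves derivatives of $f$ of order at most $\nu-1$, and derivatives of $c$ of order at most $\mu-1$. Hence $H\in C^{1,1}$. Moreover, its value and Jacobian at $x=\xs$ are unchanged when $(f,c)$ is replaced by $(f^\circ,c^\circ)$.

Lemma~\ref{lem:curve} gives $P(\xs)=0$, and the last pivot test gives $\det\nabla P(\xs)\ne0$. The last $m$ equations of \eqref{eq:H} are affine in $\lambda$, and their matrix is invertible because $\pi_0(\xs)\ne0$. This defines $\lambda^\star$ uniquely. It also shows that the block triangular matrix $W^\star$ is nonsingular, which proves (b).

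Finally, the gradients $\nabla c^{(l)}(\xs)$, $l\in B$, span the row space of $\nabla c(\xs)$. If a multiplier exists, there is consequently one supported on $B$. It solves the last $m$ equations, so it equals $\lambda^\star$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:models}}

(a) The integral form of a forward difference is
\[
D_j(y)=\sum_{|\beta|=j}\Delta^\beta\int_{[0,1]^j}T_\beta F\big(y+b_t(v_1+\dots+v_j)\Delta;\xi\big)\,dv .
\]
Since $T_\beta f$ is Lipschitz and $\Delta$ is bounded, $\E[D_j(y)\mid\Delta]=\sum_{|\beta|=j}T_\beta f(y)\Delta^\beta+O(b_t)$. The formula for the mean now follows from \eqref{eq:dual}.

By Jensen's inequality, the $L^2$ distance between the integral above and $T_\beta F(\xs;\xi)$ is at most
\[
\sup\big\{\|T_\beta F(x;\xi)-T_\beta F(\xs;\xi)\|_{L^2}:\ \|x-\xs\|\le\|y-\xs\|+Cb_t\big\}.
\]
This tends to zero as $y\to\xs$ and $t\to\infty$, by Assumption~\ref{ass:smooth}(b). The remaining claims follow because the weights are bounded.

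(b) The anchor rule and Assumption~\ref{ass:pilot} give the deterministic bound
\begin{equation}\label{eq:crude}
\|y_t-\xs\|\le2/t\qquad\text{for large }t.
\end{equation}
We may regard the samples for all models of order $q\le\qs$ as drawn, whether or not they are used. Let $A_t$ be the event that each of the finitely many averages $\hat\theta(y')$ in these models lies within $h_t^2$ of its conditional mean given $y_t$. By (a) and Chebyshev's inequality, for large $t$,
\[
\Prob(A_t^c)\le C/(M_th_t^4)\le Ct^2n_t^{-1/5},
\]
which is summable.

Work on $A_t$. The coefficients of $\hat f$ of order below $q$ have error $O(h_t^2+b_t)=O(h_t^2)$. For $|\alpha|=q$, the function $\partial_iT_{\alpha-e_i}f=\alpha_iT_\alpha f$ is Lipschitz, so the error is $O(h_t^2/h_t+h_t)=O(h_t)$. The difference quotients of $c$ of order at most $\mu$ have error $O(b_t)$.

Now compare the numerical and the exact call of order $q\le\qs$. As long as their test outcomes agree, the next tested quantity is the same polynomial in the Taylor coefficients. By Lemma~\ref{lem:deflate}(a), \eqref{eq:crude} and the bounds above, its two values differ by $O(1/t+h_t)=o(\tau_t)$.

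If the exact value is zero, the numerical value is therefore at most $\tau_t$ in modulus for large $t$. If the exact value is nonzero, the numerical value exceeds $\tau_t$ in modulus for large $t$, since $\tau_t\to0$. The exact calls make finitely many tests. Hence all outcomes agree on $A_t$ once $t$ exceeds a deterministic $t_0$. \qed

\subsection{Proof of Theorem~\ref{thm:anchor}}

Put $\delta_t=\|y_t-\xs\|$, and work on $A_t$ with $t$ large. Lemmas~\ref{lem:deflate} and~\ref{lem:models}(b) give
\begin{equation}\label{eq:nuis}
\|\hat z_t-\zs\|+\|\hat\theta_t-\theta(\xs)\|\le C(\delta_t+h_t^2),\qquad\|\hat W_t-W^\star\|+\|\hat L_t-L^\star\|\le C(\delta_t+h_t).
\end{equation}
In particular, $\|\hat W_t^{-1}\|\le C$.

Expanding the polynomial $\sH$ around $(\hat\lambda_t,\hat\theta_t,\hat\vartheta_t)$ gives
\[
H(\hat z_t)=\hat H_t+\hat L_t\big(\theta(y_t)-\hat\theta_t\big)+O(h_t^4+h_t^3).
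\]
By Lemma~\ref{lem:models}(a), the expression in braces in \eqref{eq:Z} therefore has conditional mean $H(\hat z_t)+O(h_t^3)$. Since $H(\hat z_t)=W^\star(\hat z_t-\zs)+O(\|\hat z_t-\zs\|^2)$, we get
\[
r_t=\hat W_t^{-1}\big\{(\hat W_t-W^\star)(\hat z_t-\zs)+O(\|\hat z_t-\zs\|^2+h_t^3)\big\}.
\]
Together with \eqref{eq:nuis}, this yields
\begin{equation}\label{eq:bias}
\|r_t\|\le C(\delta_t+h_t)(\delta_t+h_t^2).
\end{equation}

Given $\cF_t$, the $n_t$ points $Z_k$ of the round are independent and identically distributed, with bounded variance on $A_t$. Their mean deviates from $\zs+r_t$ by more than $h_t^2$ with conditional probability at most $C/(n_th_t^4)=Cn_t^{-1/5}$. The Borel--Cantelli lemma now gives, almost surely for large $t$,
\[
\|y_{t+1}'-\xs\|\le C(\delta_t+h_t)\delta_t+Ch_t^2 .
\]
By \eqref{eq:crude}, the right side is $O(t^{-2})$. Hence $\|y_{t+1}'-\tilde x_{t+1}\|=o(1/t)$, and eventually $y_{t+1}=y_{t+1}'$.

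For large $t$ we then have $\delta_{t+1}\le\delta_t/2+Ch_t^2$. Since $h_{t+1}^2/h_t^2=2^{-2/5}>1/2$, it follows that $\delta_t=O(h_t^2)$. Finally, \eqref{eq:bias} gives $r_t=O(h_t^3)$. \qed

\section{Proofs of Section~\ref{sec:4}}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:main}}

Increase $t_0$ so that \eqref{eq:crude} and \eqref{eq:nuis} apply for $t\ge t_0$. For an iteration $j$ in a round $t\ge t_0$, define
\[
\varepsilon_j=\mathbf 1_{A_t}\,(Z_j-\zs-r_t-\zeta_j),
\]
and put $\varepsilon_j=0$ in earlier rounds. Write $\psi_j=\psi(y_t,\hat\theta_t;\xi_j,\Delta_j)$. On $A_t$,
\[
\varepsilon_j=(W^\star)^{-1}L^\star\psi^\star(\xi_j,\Delta_j)-\hat W_t^{-1}\hat L_t\big(\psi_j-\E[\psi_j\mid\cF_t]\big).
\]
Since $\E\psi^\star=0$, the vector $\varepsilon_j$ has mean zero given everything drawn before iteration $j$. By \eqref{eq:crude}, \eqref{eq:nuis} and Lemma~\ref{lem:models}(a), $\E\|\varepsilon_j\|^2\to0$. Orthogonality of martingale differences gives
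\begin{equation}\label{eq:mart}
\E\Big\|\sum_{j\le k}\varepsilon_j\Big\|^2=\sum_{j\le k}\E\|\varepsilon_j\|^2=o(k).
\end{equation}

Let $t(j)$ be the round of iteration $j$, so that $n_{t(j)}\asymp j$. Almost surely, $A_t$ occurs for all large $t$. Hence, for all but finitely many $j$,
\[
R_j:=Z_j-\zs-\zeta_j=\varepsilon_j+r_{t(j)} .
\]
Theorem~\ref{thm:anchor} gives $r_{t(j)}=O(j^{-3/5})$ almost surely. Combining this with \eqref{eq:mart}, we obtain
\[
\sum_{j\le k}R_j=o_p(\sqrt k)+O(k^{2/5})=o_p(\sqrt k),\qquad\sum_{j\le k}\|R_j\|^2=o_p(k).
\]
We have $z_k=k^{-1}\sum_{j\le k}Z_j$. The $\zeta_j$ are independent, identically distributed, centered and square integrable. Part (a) follows from the central limit theorem.

For (b), write
\[
\Sigma_k=\frac1k\sum_{j\le k}(\zeta_j+R_j)(\zeta_j+R_j)^T-(z_k-\zs)(z_k-\zs)^T.
\]
The law of large numbers gives $k^{-1}\sum_{j\le k}\zeta_j\zeta_j^T\to\Sigma^\star$. The other terms are $o_p(1)$ by (a) and the Cauchy--Schwarz inequality.

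For (c), the models through round $t$ use at most $\sum_{s\le t}s(d+1)M_s=O(n_t/t)$ samples. The pilot uses $o(n_t)$. Almost surely, all late rounds stop at order $\qs$. Such a round evaluates each sample at most $\qs$ times, and it evaluates $c$ a bounded number of times. There are $O(\log k)$ rounds up to iteration $k$. \qed

\subsection{Proof of Corollary~\ref{cor:regular}}

SOSC gives \eqref{eq:growth} with $\nu=2$, so $\qs=2$. The evaluation count follows from Theorem~\ref{thm:main}(c). In this case $\theta=\nabla f$ and
\[
\psi^\star=\Delta^{-1}\Delta^T\big(\nabla F(\xs;\xi)-\nabla f(\xs)\big).
\]
The covariance of $\psi^\star$ is the expectation in \eqref{eq:Na}.

Under LICQ, all constraints are pivoted at stage 0, so every $X_{0,i}c^{(l)}$ is identically zero. Hence $P$ consists of the $c^{(l)}$ and the $X_{0,i}f$, $i\notin I_0$.

For small $v\in\R^d$, let $z(v)=(x(v),\lambda(v))$ be the KKT pair near $\zs$ for the objective $f(x)+v^Tx$. By the implicit function theorem it exists, and $z'(0)=-(\nabla^2\cL^\star)^{-1}\binom I0$. The fields $X_{0,i}$ annihilate $c$, so the KKT equations imply
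\[
\sH\big(\lambda(v),\nabla f(x(v))+v,\vartheta(x(v))\big)=0 .
\]
Differentiating at $v=0$ gives $W^\star z'(0)+L^\star=0$. Thus $(W^\star)^{-1}L^\star=(\nabla^2\cL^\star)^{-1}\binom I0$, and $\Sigma^\star=\Sigma_{\rm DF}$. \qed

\subsection{Proof of Theorem~\ref{thm:analytic}}

The squared distance to $\mathcal S$ is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable. This justifies the claim about almost every $x_{\rm ref}$.

\medskip\noindent\emph{Deflation terminates.}
Run the modified procedure on $(f,c)$ at $\xs$, with $\tau=0$ and no limit on enlargements. Suppose that it never stops. Then the pivots, and hence the fields, are constant from some stage on. Let $X$ be any of these final fields, and let $\gamma$ be its integral curve, which is analytic. We apply Lemma~\ref{lem:curve} with arbitrarily large $s$.

First, $c\circ\gamma\equiv0$ near $0$. Since $\xs$ is an interior minimizer, $Xf(\xs)=0$. This holds for every final field, so phase 2 is entered. Then $f\circ\gamma$ is constant, so $\gamma$ lies in $\mathcal S$. Since $\xs$ minimizes $\varphi$ on $\mathcal S$, we have $X\varphi(\xs)=0$ for every final field, and phase 3 is entered. Then $\varphi\circ\gamma$ is constant too. This contradicts uniqueness of the nearest point, because $\gamma'(0)\ne0$.

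Hence the exact call succeeds for a smallest finite order $\qs\ge2$. A call of order $q$ tests only derivatives of order at most $q$. Parts (b) and (c) of Lemma~\ref{lem:deflate} hold with the proofs already given.

\medskip\noindent\emph{A pilot exists.}
By Lemma~\ref{lem:Loj}, there are $C,\rho>0$ such that, on $\cX$,
\begin{align}
(f(\xs)-f(x))_+&\le C\|c(x)\|^\rho,\label{eq:L1}\\
\|x-\xs\|&\le C\big\{\|c(x)\|+(f(x)-f(\xs))_++(\varphi(x)-\varphi(\xs))_+\big\}^\rho.\label{eq:L2}
\end{align}
Use the grid and the estimates of Appendix~\ref{app:pilot}. Retain the admissible points whose estimate is within $2^{-\sqrt t}$ of the smallest admissible estimate. Let $\tilde x_t$ be a retained point with the smallest $\varphi$.

Almost surely, all estimates are eventually accurate to within $\eta_t$. By \eqref{eq:L1}, the estimate at the grid point nearest to $\xs$ then exceeds the smallest one by $O(\eta_t+\eta_t^\rho)=o(2^{-\sqrt t})$. That point is therefore retained. Comparing $\tilde x_t$ with it shows that the expression in braces in \eqref{eq:L2} is $O(2^{-\sqrt t})$ at $\tilde x_t$. Hence $\|\tilde x_t-\xs\|=O(2^{-\rho\sqrt t})=o(1/t)$.

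\medskip
The proofs of Lemma~\ref{lem:models} and Theorems~\ref{thm:anchor} and~\ref{thm:main} use Assumption~\ref{ass:growth} only through Lemma~\ref{lem:deflate}. We have just established the corresponding properties of the modified call, and the data are smooth to every order. Those proofs therefore apply. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:D}

Write $\|g\|_*=\max_{0\le j\le\nu-2}\sup|g^{(j)}|$. Let $\Prob_{u,k}$ be the law of the method's transcript with $k$ samples from \eqref{eq:hard}, including its internal randomness.

\medskip\noindent\emph{Step 1: an information bound.}
We claim that, for all $u,\tilde u\in\cU$,
\begin{equation}\label{eq:TV}
\|\Prob_{u,k}-\Prob_{\tilde u,k}\|_{\rm TV}\le C\sqrt k\,\|g\|_*,\qquad g=\tilde u^\nu-u^\nu,
\end{equation}
where $C$ depends only on $\nu$. Note that $g$ vanishes outside $(-1,1)$. Only the first coordinate of a query is informative, so we may assume that the queries on each sample are distinct real numbers.

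First fix a set $Y$ of at most $\nu-1$ query points. The values of one sample on $Y$ are Gaussian with covariance $VV^T$, where $V=(s^{j-1})_{s\in Y,\,1\le j\le\nu}$ has full row rank. The Kullback--Leibler divergence between their laws under $u$ and $\tilde u$ is
\[
K(Y)=\tfrac12\,g(Y)^T(VV^T)^{-1}g(Y)=\tfrac12\min\{\|p\|^2:Vp=g(Y)\}.
\]
To bound it, we construct a polynomial with small coefficients that interpolates $g$ on $Y$. Let
\[
Q(s)=\prod_{y\in Y,\,|y|>2}(1-s/y).
\]
This polynomial has bounded coefficients, and $Q\ge2^{-\nu}$ on $[-1,1]$. Hence $g/Q$, extended by zero outside $[-1,1]$, is smooth and satisfies $\|g/Q\|_*\le C\|g\|_*$.

Let $N$ be the Newton interpolant of $g/Q$ on $Y\cap[-2,2]$, or zero if this set is empty. Its divided differences have order at most $\nu-2$, so they are bounded by $\|g/Q\|_*$. Its nodes are bounded as well. Thus $QN$ has degree at most $\nu-2$, interpolates $g$ on $Y$, and has coefficients at most $C\|g\|_*$. We conclude that $K(Y)\le C\|g\|_*^2$, uniformly in $Y$.

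Now allow adaptive queries. Given the transcript so far, a new value has the Gaussian conditional law determined by the earlier values of the same sample. The divergence between these conditional laws under $u$ and $\tilde u$ depends on the query points only. Summing over the queries on sample $j$ gives $K(Y_j)$, where $Y_j$ is the realized set of points. By the chain rule, the divergence between the transcripts is
\[
\E\sum_{j\le k}K(Y_j)\le Ck\|g\|_*^2.
\]
Pinsker's inequality gives \eqref{eq:TV}.

\medskip\noindent\emph{Step 2: reduction to closed sets.}
For integers $R\ge1$, let
\[
\cU_R=\big\{u\in\cU:\ \Prob_{u,k}\big(\sqrt k\,|\hat x_k^{(1)}-a(u)|>R\big)\le1/4\ \text{ for all }k\big\}.
\]
Every $u$ at which the rescaled error is bounded in probability lies in some $\cU_R$.

Each $\cU_R$ is closed in $\cU$. Indeed, suppose $u_n\in\cU_R$ and $u_n\to u$, and fix $k$. Then $a(u_n)\to a(u)$, and $\Prob_{u_n,k}\to\Prob_{u,k}$ in total variation by \eqref{eq:TV}. So the defining inequality holds for $u$ with $R+\eta$ in place of $R$, for every $\eta>0$. Now let $\eta\downarrow0$.

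\medskip\noindent\emph{Step 3: each $\cU_R$ has empty interior.}
Fix $u\in\cU_R$ and write $a=a(u)$. Take a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For $0<\epsilon<1-|a|$, define
\[
\phi_\epsilon(s)=3R\,u'(a)\,\chi\big((s-a)/\epsilon\big),\qquad u_k=u+k^{-1/2}\phi_\epsilon .
\]
For fixed $\epsilon$, we have $u_k\in\cU$ for large $k$, and $u_k\to u$. The implicit function theorem gives $\sqrt k\,(a(u_k)-a)\to-3R$. Moreover,
\[
\sqrt k\,\|u_k^\nu-u^\nu\|_*\longrightarrow\nu\|u^{\nu-1}\phi_\epsilon\|_* .
\]

The function $u^{\nu-1}$ vanishes to order $\nu-1$ at $a$. By the Leibniz rule, the $j$th derivative of $u^{\nu-1}\phi_\epsilon$ is therefore $O(\epsilon^{\nu-1-j})$. Since $j\le\nu-2$, the limit above is $O(\epsilon)$. By \eqref{eq:TV}, we can fix $\epsilon$ so that $\|\Prob_{u,k}-\Prob_{u_k,k}\|_{\rm TV}\le1/4$ for all large $k$.

The event $\{\sqrt k\,|\hat x_k^{(1)}-a|\le R\}$ has probability at least $3/4$ under $u$, and hence at least $1/2$ under $u_k$. For large $k$, it implies $\sqrt k\,|\hat x_k^{(1)}-a(u_k)|>R$. Thus $u_k\notin\cU_R$, and $u$ is not an interior point of $\cU_R$.

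Finally, $\cU$ is an open subset of a completely metrizable space. By Baire's theorem, the complement of $\bigcup_R\cU_R$ is dense in $\cU$. \qed

\end{document}
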